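\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath{#1.}}}
\newenvironment{proof}[1][Proof]{\paradot{#1}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\vspace{1.3ex}}
\def\eps{\varepsilon}
\def\t{\theta}
\def\A{{\cal A}}\def\Y{{\cal Y}}\def\S{{\cal S}}\def\N{{\cal N}}\def\F{{\cal F}}
\def\E{{\mathbb E}}
\def\osc{\operatorname{osc}}
\def\TV{\operatorname{TV}}

\begin{document}

\title{\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
The Minimax Regret Exponent of\\ Finite-State Environments is 3/5
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an agent that must earn reward, in one uninterrupted run,
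in an unknown environment with finitely many hidden states. Our only
assumption is bounded span, which says that no mistake costs more than
a fixed amount of future reward. We do not assume mixing, observability
or the existence of a correct feature map. We show that worst-case
regret $T^{3/5+o(1)}$ is attainable for every fixed number of states.
We also show that for every $\eps>0$ there is a number of states for
which every agent has worst-case regret at least $T^{3/5-\eps}$. In
particular, the $\sqrt T$ minimax rate of Markov decision processes
fails when the state is hidden.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}\label{sec:Intro}

An agent that cannot see the state of its world has to find out what
is worth remembering while it is already acting. How much reward must
it give up to do so? Does the rate of learning keep getting worse as
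the world gets more states? Is it any worse than when the state is
visible?

Feature reinforcement learning \cite{Hut09} approaches these questions
by learning a map from histories to states. Sunehag and Hutter
\cite{SH10} proved that penalized likelihood is consistent for finite
classes of bounded-memory maps. In the active case they assumed
ergodicity and converging action frequencies, and they left open how
the actions should be chosen. We treat that question for environments
with finitely many hidden states, that is, for Partially Observable
Markov Decision Processes (POMDPs) with observed rewards. These include
the finite state machines of \cite{SH10}, as well as environments for
which no finite feature map is correct.

With a visible state, bounded span is enough for regret
$\tilde O(\sqrt T)$ in $T$ steps \cite{BT09}. If a given finite class
of maps contains one that yields a Markov decision process of finite
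diameter, the same rate holds \cite{MNOR13}, and $\tilde O(T^{2/3})$ is
possible for countable classes \cite{NMRO13}. The sample complexity of
an arbitrary finite class of environments can be linear in its size
\cite{LHS13}. For connected POMDPs there are asymptotically optimal
agents \cite{EKM05}.

The regret rates that we know of for POMDPs need further assumptions.
Episodic bounds such as \cite{LCSJ22} require observations that reveal
the state distribution. Under ergodicity and observability conditions,
\cite{XCGZ21} obtains $\tilde O(T^{2/3})$ and \cite{RMR25} obtains
$\tilde O(\sqrt T)$. The class of bounded-span POMDPs appears in
\cite{JJN21}, where Bayesian regret $\tilde O(T^{2/3})$ is proved for
known emissions under two additional concentration assumptions, and
$\tilde O(\sqrt T)$ is named as a goal. (In \cite{XCGZ21,JJN21} the
reward is a known function of the action and the hidden state.) The
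$T^{2/3}$ lower bound of \cite{CWX23} concerns bounds that are
polynomial in the size of the model, and does not exclude $\sqrt T$ at
a fixed size.

Our goal is to find the worst-case exponent of $T$ when the size is
fixed and nothing but bounded span is assumed. The answer is $3/5$
(Theorem \ref{thm:main}). It comes from three effects.
\begin{enumerate}
\item Planning only $L$ steps ahead costs about $T/L$.
\item A hidden event that occurs at rate $\delta$ can be exposed with
about $1/\delta$ steps of exploration, and sometimes not with fewer.
\item Within $L$ steps such an event can cost about $\sqrt L$ before it
shows in the rewards. It therefore matters once $\delta\geq L^{-3/2}$.
\end{enumerate}
The total $T/L+L^{3/2}$ is smallest for $L$ of order $T^{2/5}$.

Several ideas are borrowed. Our induction over the number of states
that remain distinguishable follows the analysis of bounded-width
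branching programs \cite{BV10,Ste13,CHRT18} and the
decomposition-separation theorem for inhomogeneous Markov chains
\cite{Son08}. Trading reward against Hellinger information is the
principle of \cite{FKQR21}. The lower bound stores numbers as
probabilities as in \cite{Rab63}, and uses the environment as a
finite-state verifier in the spirit of \cite{CL89}.

Section \ref{sec:Prelim} fixes the setting. Section \ref{sec:Sets}
states a generic result, which does not involve rewards, and Section
\ref{sec:Blocks} proves it. Section \ref{sec:Agent} turns it into an
agent. Section \ref{sec:Hard}, which can be read directly after Section
\ref{sec:Prelim}, gives the lower bound. Section \ref{sec:Main}
combines the two bounds and Section \ref{sec:Conc} concludes.

\section{Preliminaries}\label{sec:Prelim}

\paradot{Environments}
Fix finite sets $\A$ of actions and $\Y$ of percepts, and a known
function $r:\Y\to[0,1]$. At time $t$ the agent picks $a_t$, receives
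$y_t$ and earns $r_t=r(y_t)$. A history of length $n$ is a word
$w=a_1y_1\dots a_ny_n$. An environment $P$ gives the distribution of
the next percept for every history and action. We write $P(w)$ for the
product of these probabilities along $w$, and $P_h$ for the environment
that remains after a history $h$ with $P(h)>0$.

\begin{definition}[$k$-state environment]
A $k$-state environment $\t$ consists of a probability row vector $\mu$
and nonnegative $k\times k$ matrices $M_{ay}$ such that $\sum_yM_{ay}$
is stochastic for every $a$. We put
$M_w=M_{a_1y_1}\cdots M_{a_ny_n}$ and $P_\t(w)=\mu M_w{\bf 1}$.
\end{definition}

Here $M_{ay}(i,j)$ is the probability that action $a$ in hidden state
$i$ produces $y$ and leads to $j$. After a possible history $h$ we face
the $k$-state environment $\t_h$ whose starting vector is proportional
to $\mu M_h$.

\begin{definition}[span and regret]
Let $V_n(\t)$ be the largest expected reward that any policy earns in
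$n$ steps. The span of $\t$ is $\sup(V_n(\t_h)-V_n(\t_{h'}))$ over all
$n$ and all possible histories $h,h'$. Let $\Theta(k,D)$ be the class
of $k$-state environments of span at most $D$. The regret of an agent
is $V_T(\t)-\E_\t\sum_{t\leq T}r_t$. The minimax regret $R_T(k,D)$ is
the infimum, over randomized agents, of the worst regret on
$\Theta(k,D)$.
\end{definition}

The class $\Theta(k,D)$ grows with $k$ and $D$ and is closed under
$\t\mapsto\t_h$. Without some condition of this kind, a single trap
forces linear regret.

\begin{lemma}[gain]\label{lem:gain}
Every $\t\in\Theta(k,D)$ has a gain $g(\t)\in[0,1]$ such that
$|V_n(\t_h)-ng(\t)|\leq D$ for all $n$ and all possible $h$. If $h_t$
is the history at time $t$, then
$W_t=\sum_{s\leq t}r_s+V_{n-t}(\t_{h_t})-V_n(\t)$, $t\leq n$, is a
supermartingale under every policy and a martingale under an optimal
one. Its increments are bounded by $2D+1$, and it is within $2D$ of
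$\sum_{s\leq t}(r_s-g(\t))$.
\end{lemma}

\begin{proof}
The sequence $\sup_hV_n(\t_h)$ is subadditive, $\inf_hV_n(\t_h)$ is
superadditive, and they differ by at most $D$. By Fekete's lemma they
enclose $ng(\t)$ for a common slope $g(\t)$. The rest follows from the
Bellman equation.
\end{proof}

\paradot{Experiments}
An \emph{experiment} $\pi$ is a deterministic policy with a bounded
deterministic stopping rule. Its length is its largest possible
duration. A \emph{randomized experiment} may also flip coins, which we
record in its transcript. We write $P^\pi$ for the law of the
transcript. The Hellinger metric is given by
$H^2(p,p')=1-\sum_x\sqrt{p(x)p'(x)}$, and total variation satisfies
$\TV\leq\sqrt2H$. Given an environment $P$ and a finitely supported
probability $\nu$ on $k$-state environments, the \emph{information} of
$\pi$ is
\[
 I(\pi)=\sum_\t\nu(\t)H^2(P_\t^\pi,P^\pi).
\]

\section{Sets Of Environments}\label{sec:Sets}

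Testing candidate environments one at a time is too slow. We want to
show that if no affordable experiment tells many of the candidates
apart from $P$, then some candidate agrees with $P$ on all affordable
experiments.

\begin{definition}[probe]
Let $\Pi$ be a nonempty set of experiments of length at most $L$ that
is closed under stopping earlier. A probe is a randomized experiment
that runs a member of $\Pi$ and then takes $\tau'\geq0$ further steps,
where $\tau'\leq L^{1+\eps}$, and $\E\tau'\leq L^\eps$ in every
environment.
\end{definition}

\begin{proposition}[information or agreement]\label{prop:key}
Fix $k$ and $0<\eps\leq1/12$. For all large $L$ the following holds for
every $\nu$, $P$, $\Pi$ and $\iota\geq L^{-2}$. If every probe has
information at most $\iota$, then some $\t_0$ in the support of $\nu$
satisfies
\[
 \TV(P_{\t_0}^\pi,P^\pi)\leq L^\eps(\sqrt\iota+L\iota)
 \qquad\text{for all }\pi\in\Pi.
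\]
\end{proposition}

We will approximate the probability of any event by a polynomial of
bounded degree in the logarithms of the parameters. A polynomial that
is small on average is small at a well chosen $\t_0$. The approximation
discards some hidden paths. We will show that if these carry much
probability, then there is an informative probe.

\paradot{Conventions}
In this section and the next, constants depend only on
$k,|\A|,|\Y|,\eps$, and $L$ is large. All estimates are uniform in
everything else. We put
\[
 \eps_1=\frac\eps{10},\quad \beta_0=\frac{\eps_1^2}{4k},\quad
 \beta=\frac{\beta_0}{2k+3},\quad
 \gamma=\frac{(4k)^{-4/\eps_1}}{4k^2},\quad \ell=\lceil\log^2L\rceil.
\]
Sets $U$ are subsets of the support of $\nu$, the measure $\nu_U$ is
$\nu$ conditioned on $U$, and $\osc_Uf=\max_Uf-\min_Uf$.

\paradot{Tame Functions}
Suppose that the same entries of $\mu$ and of the $M_{ay}$ are at least
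$L^{-10}$ for all $\t\in U$. By a \emph{polynomial} we mean a real
polynomial in the logarithms of these entries.

\begin{definition}[algebraic, tame]
A family of functions on $U$ is algebraic if for every $C$ there is a
constant $d(C)$ such that each member is within $L^{-C}$, on $U$, of a
polynomial of degree at most $d(C)$. A family is tame if each member is
identically zero or equals $ce^f$ for a number $c>0$, where the $f$ form
an algebraic family and $|f|\leq L^{-\eta}$ for a constant $\eta>0$.
Matrices are tame if their entries are.
\end{definition}

\begin{lemma}[closure]\label{lem:closure}
Sums of at most $L$ algebraic functions are algebraic. Products and
quotients of $O(\ell^2)$ tame functions are tame, and so are sums of
any finite number of them. Tame functions bounded by $1$ are algebraic.
The new constants depend only on the old ones.
\end{lemma}

\begin{proof}
The claims on algebraic sums, products and quotients are immediate. If
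$|f|=O(L^{-\eta})$, the Taylor series of $e^f$ and $\log(1+f)$ reach
precision $L^{-C}$ at a constant order. This gives the claim on bounded
tame functions. Finally $\sum c_ie^{f_i}=(\sum c_i)(1+z)$, where $z$ is
a convex combination of the $e^{f_i}-1$. Convex combinations increase
neither degrees nor errors, so $\log(1+z)$ is algebraic and
$O(L^{-\eta})$.
\end{proof}

\begin{lemma}[regular subsets]\label{lem:subsets}
Let $\F$ be an algebraic family on $U$ with $\osc_Uf\leq L$ for all
$f\in\F$. Each of the following holds for some $U'\subseteq U$ with
$\nu_U(U')\geq L^{-\beta}$.
\begin{enumerate}
\item There is a constant $\Lambda_0$ such that for every $f\in\F$ with
$\osc_{U'}f\geq\Lambda_0$, and every interval $J$ of length
$\osc_{U'}f/\Lambda_0$, we have $\nu_{U'}(f\in J)\leq\gamma$.
\item There is a constant $\eta>0$ such that
$\osc_{U'}f\leq L^{-\eta}\osc_Uf+4/L$ for all $f\in\F$.
\end{enumerate}
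The subsets and constants depend on $\F$ only through $d(1)$.
\end{lemma}

\begin{proof}
Consider the polynomials of degree at most $d(1)$, modulo those that
are constant on $U$. This space has norm $\osc_U$ and dimension at most
a constant $m_0$.

1. For $U'\subseteq U$ define the norm
$\|p\|_{U'}=\max(\osc_{U'}p,\,L^{-2}\osc_Up)$. Start with $U'=U$.
Suppose that there are $p$ and $U''\subseteq U'$ with
\[
 \osc_Up\leq2L,\quad\osc_{U'}p\geq\frac{\Lambda_0}2,\quad
 \osc_{U''}p\leq\frac4{\Lambda_0}\osc_{U'}p,\quad\nu_{U'}(U'')>\gamma.
\]
Then replace $U'$ by $U''$ and repeat. The new unit ball contains the
old one, and also $\Lambda_0/4$ times one of its boundary points. Take
the central section of the old ball parallel to a supporting hyperplane
at that point. By Brunn's theorem no parallel section is larger. The
double cone over it therefore shows that the volume grows by a factor
of at least $\Lambda_0/(4m_0)$.

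The total growth is at most $L^{2m_0}$. Hence there are at most
$2m_0\log L/\log(\Lambda_0/4m_0)$ replacements, and for a large
constant $\Lambda_0$ the remaining weight is at least $L^{-\beta}$. If
some $f$ violated the claim at the end, its approximating polynomial
would allow one more replacement.

2. Fix $\t_1\in U$. The functionals $p\mapsto p(\t)-p(\t_1)$ lie in the
dual unit ball, which is covered by $(5L^\eta)^{m_0}$ sets of diameter
$L^{-\eta}$. Take $\eta=\beta/(2m_0)$ and the heaviest of these sets.
\end{proof}

\paradot{Informative Loops}
We next describe hidden states from which the parameters can be
questioned again and again.

\begin{definition}[moves and loop lengths]
A function $Z\geq0$ on $U$ is spread if
$\nu_U(\gamma z/4\leq Z\leq z)\leq\gamma$ for all $z>0$. A move from
state $i$ is an experiment together with spread functions
$\t\mapsto Z_\t(w,j)\leq M_w(\t)(i,j)$, one for each transcript $w$ and
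state $j$. It leads into a set $\S$ of states if
$\sum_w\sum_{j\in\S}Z_\t(w,j)\geq1/2$ for all $\t\in U$.

Let $\S^0_n$ contain all states, and let $\S_n^{m+1}$ contain the
states that have a move of length at most $n$ leading into $\S^m_n$.
The loop length $n_i(U)$ is the least $n\in\{1,\dots,L\}$ with
$i\in\S^k_n$, or $\infty$ if there is none.
\end{definition}

The sets $\S^m_n$ decrease in $m$, so $\S^{k+1}_n=\S^k_n$.

\begin{lemma}[loops give information]\label{lem:loop}
Let $n=n_i(U)<\infty$. Suppose that $\pi\in\Pi$ ends in hidden state
$i$ with probability at least $\delta\geq L^{-2}$ under every
$\t\in U$. Then some probe has information at least
$\nu(U)\,\delta L^{-\eps_1}/(128kn)$.
\end{lemma}

\begin{proof}
For each state of $\S=\S^k_n$ fix a move of length at most $n$ leading
into $\S$. For such a move let $z(w,j)$ be the largest $z$ with
$\nu_U(Z(w,j)\geq z)\geq\gamma$. Then
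$\sum_{w,j}\gamma z(w,j)\leq\E_{\nu_U}\sum_{w,j}Z_\t(w,j)\leq1$. Say
that $w$ \emph{points to} $\t$ if $Z_\t(w,j)>\gamma z(w,j)/4$ for some
$j$. Since $Z$ is spread, each $w$ points to a set of $\nu_U$-measure
at most $2k\gamma$. Under $\t$, a move started from its own state
points to $\t$ and ends in $\S$ with probability at least $1/2-1/4$.

The probe runs $\pi$ and then, with probability $1/n$, runs
$m=\lceil\eps_1\log L/\log4k\rceil$ of these moves, chosen independently
and uniformly. Condition on the moves being run, and let $\Omega_\t$ be
the event that all of them point to $\t$. Each choice matches a current
hidden state in $\S$ with probability at least $1/k$. Therefore
\[
 P_\t(\Omega_\t)\geq\delta(4k)^{-m}\geq\delta L^{-\eps_1}/(4k).
\]

Now fix $\t'\in U$. Let $p_j(\t)$ be the probability under $\t'$,
starting from state $j$, that a uniformly chosen move points to $\t$.
Then $\E_{\nu_U}\max_jp_j(\t)\leq2k^2\gamma$. For at least half of the
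$\t$ we thus have
$P_{\t'}(\Omega_\t)\leq(4k^2\gamma)^m\leq L^{-4}$. For these pairs the
squared Hellinger distance of the whole probe is at least
$\delta L^{-\eps_1}/(16kn)$. By the triangle inequality through $P$,
its average over all pairs is at most $4I/\nu(U)$.
\end{proof}

\section{Filters Based On Blocks}\label{sec:Blocks}

In this section we prove Proposition \ref{prop:key}, whose hypothesis
we assume throughout.

\paradot{Access To States}
Start with $U_*$ equal to the support of $\nu$, and $\delta_i=L^{-2}$
for every state $i$. Suppose that some $\pi\in\Pi$ ends in some state
$i$ with probability at least $L^{\eps_1}\delta_i$ under all $\t$ in a
subset of $U_*$ of relative weight at least $L^{-\beta_0}$. Then
replace $U_*$ by this subset, multiply $\delta_i$ by $L^{\eps_1}$, and
repeat. This stops after at most $4k/\eps_1$ steps, so
$\nu(U_*)\geq L^{-\eps_1}$. Every $U\subseteq U_*$ of relative weight
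at least $L^{-\beta_0}$ then has $\nu(U)\geq L^{-2\eps_1}$ and
\begin{equation}\label{eq:access}
 \delta_i=O\big(n_i(U)\,L^{3\eps_1}\iota\big).
\end{equation}
This follows from Lemma \ref{lem:loop} if $\delta_i$ was ever increased,
and from $\iota\geq L^{-2}$ otherwise.

From now on replace all entries of $\mu$ and $M_{ay}$ below $L^{-10}$
by zero. This removes probability $O(L^{-9})$ from an experiment of
length at most $L$. Sort $U_*$ by the pattern of zeros, and by the
logarithms of the other entries up to precision $L^{-\eta}$ for a small
constant $\eta$. The heaviest class $U'_{k+1}$ has relative weight at
least $L^{-\beta}$, and on it $\mu$ and the $M_{ay}$ are tame.

\paradot{Blocks}
We will construct sets
\[
 U'_{k+1}\supseteq U_k\supseteq U'_k\supseteq\dots\supseteq U_0\supseteq U'_0,
\]
each of relative weight at least $L^{-\beta}$ in the previous one. All
of them then have relative weight at least $L^{-\beta_0}$ in $U_*$. The
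construction uses a reference point $\t_0\in U'_0$. This is not
circular. The sets come from Lemma \ref{lem:subsets} and depend only on
degree bounds, and those bounds depend neither on $\t_0$ nor on the
history. So the sets are fixed first and $\t_0$ afterwards.

For a history of length at most $L$ write $M_t=M_{a_ty_t}$, and let
$\alpha_t=\mu M_1\cdots M_t$ evaluated at $\t_0$. At time $t$ we ignore
states with $\alpha_t(j)=0$. For a matrix $N$ that leads from time $s$
to time $t$ put
\[
 \hat N(i,j)=\alpha_s(i)N(i,j)/\alpha_t(j).
\]
This normalization respects products. If $0\leq N\leq M_{s+1}\cdots M_t$,
the columns of $\hat N(\t_0)$ sum to at most one. Let $c_v=4^{v-k-2}$.
Call such a matrix $Q$ \emph{$v$-mixing} if there are no disjoint sets
of rows $J_1,\dots,J_v$ and columns $j_1,\dots,j_v$ with
$Q(J_\kappa,j_\kappa)\geq1-c_v$ for all $\kappa$. Here $Q(J,j)$ means
$\sum_{i\in J}Q(i,j)$. Every matrix is $(k+1)$-mixing and none is
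$0$-mixing.

A \emph{block of level $v$} can be started at any time $s$. It has an
end time greater than $s$, possibly never reached, and it has matrices
$N_{s,t}(\t)\geq0$ for all $t$ up to the end, with $N_{s,s}$ the
identity. The history up to $t$ determines $N_{s,t}$ and whether the
block ends at $t$. We require the following.
\begin{itemize}
\item[(B1)] The $N_{s,t}$ are tame on $U'_v$.
\item[(B2)] The losses $\Delta_{s,t}=N_{s,t-1}M_t-N_{s,t}$ satisfy
$0\leq\Delta_{s,t}(\t)\leq O(1)\Delta_{s,t}(\t_0)$ entrywise on $U'_v$.
\item[(B3)] If the block ends at $t$, then $\hat N_{s,t}(\t_0)$ is
$v$-mixing.
\end{itemize}
A block of level $k+1$ is a single step with $N_{s,s+1}=M_{s+1}$. We
now build level $v$ from level $v+1$, for $v=k,\dots,0$.

\paradot{Colors}
Run consecutive blocks of level $v+1$ from time $s$. Let their
boundaries be $s=t_0<t_1<\cdots$ and their final matrices
$B_1,B_2,\dots$, and put $Q_n=\hat B_n(\t_0)$. A \emph{frame} is a tuple
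$J_1,\dots,J_v$ of disjoint sets of states at time $s$. Given a frame,
let
\[
 f_\kappa(n,j)=(Q_1\cdots Q_n)(J_\kappa,j).
\]
The frame is \emph{valid} at $n$ if $\max_jf_\kappa(n,j)\geq1-c_v$ for
all $\kappa$. These maxima do not increase with $n$, so validity is
never regained. The block of level $v$ ends at the first $t_n$,
$n\geq1$, at which no frame is valid. Any $N\leq B_1\cdots B_n$ then
satisfies (B3). For $v=0$ the empty frame is always valid and the block
never ends.

The \emph{current} frame is the first valid one in a fixed order. The
\emph{color} of state $j$ at $t_n$ consists of the current frame and
the index $\kappa$ with $f_\kappa(n,j)>1/2$, or the index $0$ if there
is no such $\kappa$. If no frame is valid, all states get one extra
color. The number of colors is bounded by a constant.

Let $B_n[\chi,\chi']$ keep the rows of color $\chi$ and the columns of
color $\chi'$ of $B_n$, and be zero elsewhere. Then $B_1\cdots B_n$ is
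the sum over color sequences $\chi_0,\dots,\chi_n$ of their
\emph{weights} $\prod_mB_m[\chi_{m-1},\chi_m]$. Group the $B_n$ into
consecutive \emph{stretches} of $\ell$ blocks. For a color $\chi$, let
$K_m$ be the product of the $B_n[\chi,\chi]$ over stretch $m$.

\begin{lemma}[colors]\label{lem:colors}
1. At $\t_0$, the normalized total weight of the color sequences with
more than $\ell$ changes has column sums $e^{-\Omega(\ell)}$.
\\2. On $U'_{v+1}$, all $2\times2$ minors of $\hat K_m$ have absolute
value $e^{-\Omega(\ell)}$.
\end{lemma}

\begin{proof}
Write $c=c_{v+1}=4c_v$. Consider $n$ such that the same frame is
current at $n-1$ and $n$. Call a state \emph{$\kappa$-pure} if
$f_\kappa\geq3/4$ there. We have
$f_\kappa(n,j)=\sum_if_\kappa(n-1,i)Q_n(i,j)$. By validity, for each
$\kappa$ some column of $Q_n$ therefore puts mass at least $1-c$ on the
$\kappa$-pure states. Since $Q_n$ is $(v+1)$-mixing, every column puts
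mass less than $1-c$ on the states that are not pure.

1. Read the columns of the $Q_n$ as the transitions of a walk that goes
backwards in time and dies with the missing mass. Along this walk
$f_\kappa$ is a martingale, if it is set to $0$ after death. While the
frame stays the same, each step kills the walk or takes it to a pure
state with probability at least $c$. From a $\kappa$-pure state,
$1-f_\kappa$ ever reaches $1/2$ with probability at most $1/2$, by
Doob's inequality. So from any state, with probability at least $c/2$,
there is at most one further change of color under this frame. The
number of changes under one frame thus has an exponential tail, and
there are only a constant number of frames.

2. For a matrix take the largest sum, over the choice of two columns,
of the absolute $2\times2$ minors in those columns. This quantity is
submultiplicative by the Cauchy--Binet formula. For two columns $p,p'$
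of $Q_n[\chi,\chi]$ the sum is at most $\sum_{i\neq i'}p_ip'_{i'}$. We
claim that this is at most $1-c^2/(4k)$.

For index $0$ the claim holds since $p$ has mass less than $1-c$. For
index $\kappa\geq1$ split the rows of color $\chi$ into
$J=\{i:p_i\geq p'_i\}$ and the rest $J'$. With the other $v-1$ pure
sets these are $v+1$ disjoint sets, so $p(J)<1-c$ or $p'(J')<1-c$.
Suppose the former, the other case being symmetric. Either $p$ has mass
at most $1-c/2$, or $p(J')\geq c/2$ and
$\sum_ip_ip'_i\geq\sum_{i\in J'}p_i^2\geq c^2/(4k)$. Both give the
claim. Passing from $\t_0$ to $\t$ multiplies
$\sum_{i\neq i'}p_ip'_{i'}$ by $1+o(1)$, by (B1). Now multiply over the
$\ell$ blocks of the stretch.
\end{proof}

\paradot{Reduction To Rank One}
Let $K=K_m$, let $(i_*,j_*)$ be a largest entry of $\hat K(\t_0)$, and
let $\zeta=L^{-20}$. Put
\[
 K'(i,j)=(1-\zeta)K(i,j_*)K(i_*,j)/K(i_*,j_*)
\]
if $\hat K(i,j_*)$ and $\hat K(i_*,j)$ are both at least $\zeta$ at
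$\t_0$, and put $K'(i,j)=0$ otherwise. By Lemma \ref{lem:colors}, in
the first case $K'(i,j)/K(i,j)=1-\zeta+o(\zeta)$ on $U'_{v+1}$. In the
second case $\hat K(i,j)^2\leq\hat K(i,j)\hat K(i_*,j_*)\leq2\zeta$ at
$\t_0$. Since $K$ is tame, we get entrywise
\begin{equation}\label{eq:thin}
 0\leq(K-K')(\t)\leq2(K-K')(\t_0),\qquad
 (\hat K-\hat K')(\t_0)\leq2L^{-10}.
\end{equation}

We can write $K'_m=x_mz_m^\top$ with tame vectors $x_m,z_m$. Let
$\lambda_m=z_{m-1}^\top x_m$ and
$G_m=\log(\lambda_m/\lambda_m(\t_0))$, with $G_m=0$ if $m=1$ or
$\lambda_m=0$. The $G_m$ are algebraic and $o(1)$. On $U'_{v+1}$,
entrywise,
\begin{equation}\label{eq:prod}
 (K'_m\cdots K'_{m'})(\t)
 =(K'_m\cdots K'_{m'})(\t_0)\;e^{G_m(\t)+\dots+G_{m'}(\t)+o(1)}.
\end{equation}

\paradot{Laps}
Let $\F$ consist of the sums of at most $L$ functions $G_m$. Obtain
$U_v$ from $U'_{v+1}$ by part 1 of Lemma \ref{lem:subsets}, and then
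$U'_v$ from $U_v$ by part 2. Put $\Lambda=\Lambda_0(1+\log(4/\gamma))$.
For each color $\chi$ group the stretches into consecutive \emph{laps}.
A lap ends as soon as the sum of its $G_m$ has oscillation at least
$\Lambda$ on $U_v$. The partial sums within a lap vanish at $\t_0$, so
they are bounded by $\Lambda+1$ on $U_v$. By (\ref{eq:prod}) and the
choice of $U_v$, the product of the $K'_m$ over a complete lap has
entries that are spread on $U_v$.

We modify the weights of the color sequences in three ways.
\begin{itemize}
\item[(D1)] Where the color is constant over a stretch, replace $K_m$
by $K'_m$.
\item[(D2)] Discard a sequence once it has more than $\ell$ changes.
\item[(D3)] Discard a sequence once it has kept a color $\chi$ over
$\ell$ consecutive laps of $\chi$.
\end{itemize}
Let $N_{s,t_n}$ be the sum of the remaining weights. Between boundaries,
multiply it by the matrix of the unfinished block of level $v+1$.

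A remaining sequence has at most $\ell+1$ runs of constant color. Its
weight is a product of $O(\ell^2)$ tame factors and a scalar $e^G$,
where $G\in\F$, $G(\t_0)=0$ and $\osc_{U_v}G=O(\ell^2)$. On $U'_v$ this
scalar is tame as well, so Lemma \ref{lem:closure} gives (B1). The same
argument applies to a sequence at the moment it is discarded. Hence
every loss is a sum of tame matrices, of tame matrices times $K-K'$,
and of tame matrices times losses of level $v+1$. With (\ref{eq:thin})
this gives (B2) and completes the construction.

\paradot{The Discarded Probability}
Fix $\pi\in\Pi$, and let $N_{0,t}$ belong to the block of level $0$
that starts at time $0$. Under $\t_0$ think of the hidden state as a
particle that can be killed. It is killed when it uses a zeroed entry,
or when its color sequence at some level is discarded. For (D1) it is
killed with probability $1-K'(i,j)/K(i,j)$, where $i$ and $j$ are its
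states at the two ends of the stretch. Then $(\mu N_{0,t})(j)$ at
$\t_0$ is the probability of the history together with a living
particle in state $j$.

\begin{lemma}[leaving a color]\label{lem:leave}
There is a constant $\rho>0$ with the following property. Suppose that
a lap of $\chi$ at level $v$ starts with the particle alive in state
$i$, and let $n\leq L$ with $n<n_i(U_v)$. Given the past, the
probability that the particle completes $k$ laps alive in color $\chi$,
each lasting at most $n$ steps, is at most $1-\rho$.
\end{lemma}

\begin{proof}
We may assume that $n\geq1$ and that the particle has color $\chi$.
Suppose that $i\notin\S_n^{m+1}$. Consider the experiment that continues
$\pi$ from the present history until the lap ends, the block ends,
$\pi$ stops, or $n$ steps have passed. Let $Z_\t(w,\cdot)$ be row $i$
of the product of the $K'$ over the lap if the lap was completed, and
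zero otherwise. This is a move from $i$ for the set $U_v$. It does not
lead into $\S^m_n$, so the missing mass
$1-\sum_w\sum_{j\in\S^m_n}Z_\t(w,j)$ exceeds $1/2$ for some
$\t\in U_v$.

Follow the weight that starts in $i$ and keeps color $\chi$. Up to
$O(L^{-9})$, the missing mass is a sum over histories of four kinds of
nonnegative terms. They are the losses of level $v+1$, the weight that
changes color, the losses $K-K'$, and the weight left at the end in an
unfinished lap or outside $\S^m_n$. Each term is at most a constant
times its value at $\t_0$. This follows from (B1) and (B2) at level
$v+1$, from (\ref{eq:thin}), and from (\ref{eq:prod}) with the bound
$\Lambda+1$. So the missing mass at $\t_0$ is at least a constant
$\rho_0>0$.

Thus, with probability at least $\rho_0$, the particle fails to complete
the lap as required or ends it outside $\S^m_n$. It starts outside
$\S^k_n$, and no state lies outside $\S^0_n$. Hence $\rho=\rho_0^k$
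works.
\end{proof}

\begin{lemma}[little is discarded]\label{lem:discard}
Under $\t_0$ and any $\pi\in\Pi$, the particle is killed with
probability $O(\ell L^{1+4\eps_1}\iota)$.
\end{lemma}

\begin{proof}
By (\ref{eq:thin}) and Lemma \ref{lem:colors}, the weight removed at
time $t$ by (D1) and (D2) is $O(L^{-10})\,\alpha_t{\bf 1}$. Summing over
histories and times gives $O(L^{-9})$, as for the zeroed entries. It
remains to treat (D3) for one level $v$ and one color $\chi$. Write
$n_i=n_i(U_v)$.

Call the start of a lap \emph{$i$-eligible} if the preceding $\ell$
laps of its block, or all of them if there are fewer, together last at
least $n_i$ steps. Each step is counted for at most $\ell$ lap starts.
So a history has at most $\ell L/n_i$ times that are $i$-eligible.

Stopping $\pi$ at the $m$-th such time, if there is one, gives a member
of $\Pi$. The probability that the particle is alive in $i$ at that
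time is at most $2L^{\eps_1}\delta_i$. Otherwise, by (B1) at level $0$,
this experiment would end in $i$ with probability at least
$L^{\eps_1}\delta_i$ under all $\t\in U'_0$, contrary to the choice of
$U_*$. Sum over $m$ and $i$ and use (\ref{eq:access}). The probability
that the particle is ever alive in a state $i$ at an $i$-eligible time
is then $O(\ell L^{1+4\eps_1}\iota)$.

Now start at any one of the at most $L$ lap starts, and suppose that
the particle keeps color $\chi$ for $\ell$ laps without such a visit.
Divide the first $\ell-1$ laps into groups of $k$. If $n$ steps have
elapsed since the chosen start when a group begins in state $i$, then
$n<n_i$. By Lemma \ref{lem:leave}, with conditional probability at
least $\rho$ the particle drops out in this group or the elapsed time
more than doubles. Doubling can happen at most $1+\log_2L$ times. The
probability of getting through all groups is therefore at most that of
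at most $1+\log_2L$ successes in $\lfloor(\ell-1)/k\rfloor$ independent
trials of probability $\rho$. This is $e^{-\Omega(\ell)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Let $U=U'_0$. For a transcript $w$ of $\pi\in\Pi$ with length $t$, put
$F_w(\t)=\mu N_{0,t}{\bf 1}\leq P_\t(w)$. By (B2) and Lemma
\ref{lem:discard},
\[
 1-\sum_wF_w(\t)\leq\xi:=O(\ell L^{1+4\eps_1}\iota)
 \qquad\text{for all }\t\in U.
\]
For an event $\Omega$ let $f(\t)=\sum_{w\in\Omega}F_w(\t)-P^\pi(\Omega)$.
Then $|f(\t)|\leq\sqrt2H(P_\t^\pi,P^\pi)+\xi$. Since $\pi$ is itself a
probe, $\E_{\nu_U}f^2\leq4L^{2\eps_1}\iota+2\xi^2$.

By Lemma \ref{lem:closure}, $f$ is within $1/L$ of a polynomial whose
degree is bounded by a constant independent of $\t_0$, $\pi$ and
$\Omega$. Take an orthonormal basis $e_1,\dots,e_{m_0}$ of these
polynomials in $L^2(\nu_U)$. The mean of $\sum_je_j^2$ is $m_0$, so we
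can choose $\t_0\in U$ where this sum is at most $m_0$. By
Cauchy--Schwarz, $p(\t_0)^2\leq m_0\E_{\nu_U}p^2$ for all these
polynomials. Therefore
\[
 |P^\pi_{\t_0}(\Omega)-P^\pi(\Omega)|\leq|f(\t_0)|+\xi
 =O(L^{\eps_1}\sqrt\iota+\xi+1/L).
\]
As $1/L\leq L\iota$, this is at most $L^\eps(\sqrt\iota+L\iota)$ for
large $L$.
\end{proof}

\section{Choosing The Actions}\label{sec:Agent}

We now bring in rewards. In this section constants may also depend on
$D$.

\begin{proposition}[upper bound]\label{prop:upper}
For all $k$, $D$ and $0<\eps\leq1/12$, and all large $T$, there is an
agent whose regret is at most $T^{3/5+3\eps}$ on all of $\Theta(k,D)$.
\end{proposition}

Put $L=\lceil T^{2/5}\rceil$, $\iota=L^{-3/2-3\eps}$ and
$\lambda=L^{-1-2\eps}$. For a target $g\in[0,1]$, the \emph{shortfall}
over a period of time is the sum of $g-r_t$ over that period.

\begin{lemma}[one round]\label{lem:round}
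Let $\nu$ be supported on members of $\Theta(k,D)$ with gain at least
$g$, and let $P$ be any environment. There is a randomized experiment
of length at most $2L^{1+\eps}$ whose shortfall $X$ satisfies
$\E_Pe^{\lambda X}\leq e^{3\lambda L^\eps}$, and which either has
information greater than $\iota$ or lasts $L$ steps with
$P$-probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\omega=L^{1/2+\eps}$, and call $\E_P\max(X,-\omega)$ the cost of
an experiment. Let $\Pi$ contain the experiments of length at most $L$
that stop at the latest when the shortfall reaches $\omega$, and all of
whose stopped versions cost at most $2D+2$.

For a probe let $\bar X=\max(X_0,-\omega)+\tau'$, where $X_0$ is the
shortfall of its first part. Then $X\leq\bar X$ and
$\lambda|\bar X|\leq1$, while $\E_P\bar X\leq2L^\eps$ and
$\E_P\bar X^2\leq5L^{1+2\eps}$. Since $e^x\leq1+x+x^2$ for $|x|\leq1$,
every probe satisfies the required moment bound. If some probe has
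information greater than $\iota$, we are done.

Otherwise Proposition \ref{prop:key} gives $\t_0$ with
$\TV(P^\pi_{\t_0},P^\pi)\leq2L^{-1/2-2\eps}$ for all $\pi\in\Pi$. Let
$\pi_n$ follow a deterministic optimal $L$-step policy of $\t_0$ until
time $n$ or until the shortfall reaches $\omega$. Under $\t_0$, Lemma
\ref{lem:gain} shows that the shortfall relative to $g(\t_0)\geq g$ has
mean at most $2D$ at every stopping time. By Azuma's inequality it
stays in $(-\omega,\omega)$, except with probability
$e^{-\Omega(L^{2\eps})}$. So $\E_{\t_0}\max(X,-\omega)\leq2D+o(1)$ for
all stopped versions of $\pi_n$.

If $\pi_n\in\Pi$, the bound on total variation shows that these
versions cost at most $2D+o(1)+O(\omega L^{-1/2-2\eps})\leq2D+1$. One
more step adds at most $1$, so $\pi_{n+1}\in\Pi$. By induction from the
empty experiment, $\pi_L\in\Pi$. It lasts $L$ steps with probability
$1-o(1)$ under $\t_0$, and hence under $P$.
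\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Choose $\N\subseteq\Theta(k,D)$ with $|\N|=T^{O(1)}$ that approximates
every member of the class within $T^{-3}$ in every entry. The
approximation changes the $T$-step value of any policy by $O(1/T)$. We
may therefore assume that the true environment $\t_*$ lies in $\N$. Let
$P$ be the uniform mixture over $\N$. For a target $g$ define
\[
 \Phi(h)=\sum_{\t\in\N:\ g(\t)\geq g}\sqrt{P_\t(h)/P(h)}\ \leq\ |\N|.
\]
The procedure Try$(g)$ repeats the following at the current history
$h$. If $\Phi(h)<1/T$, it stops and rejects $g$. Otherwise it runs the
round of Lemma \ref{lem:round} for $P_h$ and for the $\nu$ that weights
each $\t_h$ in proportion to its term in $\Phi(h)$.

We first analyze one call under $P$. A round with information $I$
multiplies $\Phi$ by $1-I$ in conditional expectation. Hence
$\Phi\exp(\sum I)$ is a supermartingale over the rounds, and so is
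$\exp(\lambda\sum(X-3L^\eps))$. By Ville's and Azuma's inequalities,
the following hold except with probability $T^{-2}/|\N|$.
\begin{itemize}
\item There are $O(\iota^{-1}\log T)$ rounds with information greater
than $\iota$.
\item There are $O(T/L)$ other rounds before time $T$.
\item After any $m$ rounds the shortfall is at most
$3mL^\eps+O(\lambda^{-1}\log T)$.
\end{itemize}
An unfinished round adds at most $2L^{1+\eps}$. So the shortfall of the
call is $O(L^{3/2+4\eps}\log T)\leq R:=T^{3/5+2\eps}$ at all times.
Because $P_{\t_*}\leq|\N|P$, this fails under $\t_*$ with probability
at most $T^{-2}$.

Two more statements hold under $\t_*$ with probability $1-O(T^{-2})$.
By Ville's inequality $P_{\t_*}(h)/P(h)\geq T^{-2}$ at all times, so
$g$ is rejected only if $g(\t_*)<g$. By Lemma \ref{lem:gain} and
Azuma's inequality, every interval of $n$ steps earns at most
$ng(\t_*)+R$.

The agent keeps an interval $[g_-,g_+]$ of width $\Delta$, initially
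$[0,1]$. It runs Try$(g)$ at the midpoint for $\lceil8R/\Delta\rceil$
steps. If $g$ is rejected in this time, it sets $g_+=g$. Otherwise it
sets $g_-=g-\Delta/4$. Once $\Delta\leq1/T$ it runs Try$(g_-)$ until
time $T$, and acts arbitrarily if that call rejects. There are
$O(\log T)$ calls. On the events above the interval always contains
$g(\t_*)$, and each call has shortfall at most $10R$ relative to
$g(\t_*)$. Since $V_T(\t_*)\leq Tg(\t_*)+D$, the regret is
$O(R\log T)$.
\end{proof}

\section{Environments That Are Hard To Learn}\label{sec:Hard}

\begin{proposition}[lower bound]\label{prop:lower}
Consider six actions and percepts made of three bits, one of which is
the reward. For every $\eps>0$ there is $k$ such that
$R_T(k,2)\geq T^{3/5-\eps}$ for all large $T$.
\end{proposition}

The environment pays a small bonus for running a statistical test. Each
test carries a small risk of a hidden infection, which is cured only if
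the test passes. For an infected agent an honest test passes
essentially only if the agent has entered a secret password. The test
stops so early that it reveals almost nothing about the password, and
any deviation from it is fined.

Notation in this section is local. Fix an integer $d\geq1000$, and let
$T$ be large in terms of $d$. Let $q$ be the least power of two with
$q^d\geq T^2$, and put
\[
 L=\lceil T^{2/5}\rceil,\quad\sigma=\frac1{q\sqrt L},\quad
 \delta=\frac1{q^{100}L^{3/2}},\quad b=\frac{\delta\sigma L}8,
\]
\[
 p=q^{-46},\quad N=q^5,\quad K=\lceil16\log q\rceil,\quad Q=q^{11}.
\]
There is one environment $E_\psi$ for each password
$\psi\in\{0,1/q,\dots,(q-1)/q\}^d$. The actions are $0$, $1$,
\emph{reset}, and the three \emph{commits} go, pass and fail. A percept
consists of a reward in $\{0,1\}$, a coin in $\{\pm1\}$ and a flag that
announces resets. A quantity is \emph{negligible} if it is $O(T^{-C})$
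for every $C$.

\paradot{Registers}
There are $d+4$ registers of ten hidden bits each, initially zero, and
a pointer that cycles through them. Action $a\in\{0,1\}$ overwrites
each bit of the current register by $a$, independently with probability
$1/2$, and advances the pointer. After a register has received the
digits $a_1,\dots,a_m$, its bits are independent with mean
$\sum_ja_j2^{j-1-m}$. A further clock register starts with ten ones,
each of which is erased with probability $1/2$ whenever the pointer
completes a cycle. After $m$ cycles its mean is $2^{-m}$.

At a commit the environment can form unbiased estimates of polynomials
in these means, by replacing each monomial by a product of distinct
bits. It uses four bits of each register for the reward and two others
for the coin. It stores the four unused bits as the \emph{old}
registers for the next commit, stores the coin, and reinitializes the
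registers and the pointer. Used bits are never kept. Given the history,
the bits are therefore independent of each other and of the rest of the
hidden state, and the agent knows their means.

\paradot{Tests}
A \emph{test} is a sequence of commits that ends with the first pass,
fail or reset. Let $\phi\in[0,1]^d$ be the means of the first $d$
registers, and let $n,x,z,z'$ be $Q$ times the other four means. Put
$S=2x-n$. A commit is \emph{valid} if the following equations hold.
\begin{itemize}
\item The pointer is at position $0$, and $Q2^{-m}=1$.
\item At the first commit of a test, $n=0$ and $x=0$. At later ones,
$Q\phi=Q\phi^{\rm old}$, $n=n^{\rm old}+1$ and
$x=x^{\rm old}+1\{\text{stored coin}=+1\}$.
\item For go, $Kn-S^2=z$ and $N-1-n=z'$. For pass, $Kn-S^2=z$ and
$n=N$. For fail, $S^2-Kn-1=z$.
\end{itemize}
Let $F$ be the sum of the squared errors of the equations that apply.
If the first line fails, then $F\geq1/4$. If it holds, all quantities
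are integers. Hence $F=0$ for valid commits and $F\geq1/4$ for all
others. As a polynomial in the means, $F$ has degree at most four and
coefficients $O(q^{44})$.

As long as the commits of a test are valid, $\phi$ is fixed and $S$ is
the sum of the coins of the $n$ preceding commits. The test fails as
soon as $S^2>Kn$, and otherwise passes at $n=N$. Every agent can run
such a test without an invalid commit in $O(q^5\log q)$ steps.

\paradot{Infections And Rewards}
The hidden state also contains a health value, which is healthy, acute
or chronic. The last two are called \emph{sick}. At the first commit of
a test, before the percept, a healthy state becomes acute with
probability $\delta$. After pass an acute state becomes healthy, and
after fail it becomes chronic. The coin is fair, except that at a go in
the acute state it has mean $\beta=\|\phi-\psi\|_2^2/(4d)$. Given the
history, the action and the health, the reward has mean
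\[
 \tfrac12+b\,1\{\text{first commit}\}-\sigma1\{\text{sick}\}
 -4pF\,1\{\text{commit}\}-p\,1\{\text{reset action}\}.
\]
The terms $\beta$ and $F$ are realized through their unbiased
estimates, for which all probabilities stay in $[1/4,3/4]$. Invalid
commits and reset actions are called \emph{offences}. Each costs at
least $p$. After a reset action, and spontaneously with probability
$1/L$ after every step, the environment returns to its healthy initial
state and raises the flag. The number of hidden states depends only on
$d$.

\begin{lemma}[span and value]\label{lem:value}
$E_\psi$ has span at most $2$, and $V_T(E_\psi)\geq T/2+bT/(2q^6)$.
\end{lemma}

\begin{proof}
Let $v_n=V_n(E_\psi)$. From any history a reset secures
$v_{n-1}\geq v_n-1$. A reset followed by repeating action $0$ earns
$1/2$ per step, so $v_n\geq v_{n-t}+(t-1)/2$. From any history, let
$\tau$ be the smaller of $n$ and the time to the next reset. Then
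$\E\tau\leq L$, and any policy earns at most
$\E[(1/2+b)\tau+v_{n-\tau}]\leq v_n+1/2+bL\leq v_n+1$.

Now run valid tests with $\phi=\psi$. Resets are rare on the time scale
of a test, so the expected number of tests is at least $T/q^6$. All
coins are fair, so a test fails with probability at most
$2Ne^{-K/2}\leq2q^{-3}$, whether or not the state is acute. The expected
loss from sickness is at most $\delta\sigma(q^6+2q^{-3}L)\leq b/2$ per
test.
\end{proof}

\paradot{Auxiliary Environments}
A commit is a \emph{hit} if $\|\phi-\psi\|_\infty<1/(2q)$. Let
$\tilde E_\psi$ differ from $E_\psi$ in three ways. At a hit, $\beta$
is replaced by $0$. At an invalid commit, an acute state becomes
chronic before the percept. After pass, an acute state becomes chronic.
Let $\tilde E$ be the same with $\beta=0$ throughout, so that it does
not depend on $\psi$. These environments need not be finite-state. We
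can couple $E_\psi$ and $\tilde E_\psi$, including health, until the
first \emph{exception}. By this we mean a hit, an invalid commit in the
acute state, or a pass in the acute state.

\begin{lemma}[the password stays hidden]\label{lem:hidden}
Consider an agent that commits at most $N_0=\lceil4bT/p\rceil$ offences.
\\1. Under each $\tilde E_\psi$, except with negligible probability, the
conditional probability of being sick given the history is at most
$4\delta q^{18}L$ at all times up to $T$.
\\2. For some $\psi$, an exception occurs by time $T$ with
$\tilde E_\psi$-probability at most $q^{-20}$.
\end{lemma}

\begin{proof}
1. An \emph{epoch} is a period between resets. Suppose that tests
$1,\dots,j$ of the current epoch have started, at times $t_1,\dots,t_j$.
Let $\Lambda_t$ be the likelihood ratio, sick against healthy, of the
rewards of the epoch up to time $t$. Let $C_i$ be the likelihood ratio,
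acute against fair, of the coins of test $i$ seen so far and before its
first invalid commit. The posterior odds of an infection at test $i$
against being healthy are
\begin{equation}\label{eq:odds}
 \delta(1-\delta)^{i-1-j}\,C_i\,\Lambda_t/\Lambda_{t_i-1}.
\end{equation}
After $n\geq1$ valid go commits, $|S|\leq\sqrt{K(n-1)}+1$. Hence
\[
 C_i\leq e^{\beta S-\beta^2n/3}\leq e^{3S^2/(4n)}\leq e^K\leq q^{17}.
\]

Call a history \emph{regular} if all its epochs have length at most
$qL$ and all ratios $\Lambda_t/\Lambda_s$ within an epoch lie in
$[1/2,2]$. The increments of $\log\Lambda_t$ are $O(\sigma)$ with
conditional mean $O(\sigma^2)$, and $\sigma^2qL=1/q$. By Azuma's
inequality and the spontaneous resets, irregular histories have
negligible probability in all the auxiliary environments. On regular
histories (\ref{eq:odds}) is at most $4\delta q^{17}$. This bounds the
probability of being acute, and summing over $i$ gives the claim.

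2. We compare $\tilde E_\psi$ with $\tilde E$, in which every $C_i$ is
$1$. On a regular history their probabilities of being sick differ by
at most $4\delta|Y|$, where
\[
 Y=\sum_{i\leq j}(1-\delta)^{i-1}(C_i-1)/\Lambda_{t_i-1}.
\]
Under $\tilde E$ the coins are fair. So within an epoch $Y$ is a
martingale, with increments at most $q^{17}$ while the history is
regular. By Azuma's inequality, $|Y|\leq q^{18}\sqrt{qL}$ at all times,
except with negligible probability.

While these bounds hold, the two laws of the next reward and coin
differ by $O(\sigma\delta|Y|+\delta q^{17})=O(\delta q^{18})$. All their
probabilities are bounded away from zero. The relative entropy up to
time $T$, or up to the first failure of the bounds, is thus
$O(T\delta^2q^{36})\leq q^{-160}$. By Pinsker's inequality the two laws
of the history are within $O(q^{-80})$ in total variation.

A commit is a hit for at most one of the at least $T^2$ passwords. So
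some $\psi$ is hit with probability at most $1/T$ under $\tilde E$, and
hence with probability $O(q^{-80})$ under $\tilde E_\psi$. An invalid
commit in the acute state has probability at most $4\delta q^{17}N_0$
plus a negligible term. Since $T\leq L^{5/2}$, this is at most
$q^{-100}$. Finally, in a valid acute test without a hit,
$\beta\geq1/(16dq^2)$. Passing requires $S\leq\sqrt{KN}$ after $N=q^5$
coins, which has negligible probability by Hoeffding's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix any agent. Let $n_{\rm t}$, $n_{\rm s}$ and $n_{\rm o}$ count tests,
sick steps and offences up to time $T$. Its expected reward in $E_\psi$
is at most $T/2+\E[bn_{\rm t}-\sigma n_{\rm s}-pn_{\rm o}]$.

Modify the agent so that it plays $0$ forever after its $N_0$-th
offence. The modification does not depend on $\psi$. Given that it
takes effect, it lowers the last expectation by at most
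$bT+\sigma L\leq pN_0/2$. Let $n_{\rm l}$ count the infections that
last at least $L/2$ steps before time $T$. The original agent then
earns at most $T/2+\E\Gamma$, where
\[
 \Gamma=bn_{\rm t}-\tfrac12\sigma Ln_{\rm l}-\tfrac12pn_{\rm o}
\]
is evaluated for the modified agent. Take the $\psi$ that Lemma
\ref{lem:hidden} gives for this agent.

In $\tilde E_\psi$ only a reset ends an infection. With probability at
least $1/2$, no spontaneous reset ends it before it has lasted $L/2$
steps. Apply part 1 of Lemma \ref{lem:hidden} at the start of each test
and at each reset action. Up to a negligible term, this gives
\[
 \tilde\E n_{\rm l}\geq\tfrac14\delta(\tilde\E n_{\rm t}-L)
 -4\delta q^{18}L\,\tilde\E n_{\rm o}.
\]
We have $b=\delta\sigma L/8$, $bL\leq1/8$ and
$4\delta q^{18}\sigma L^2\leq p$. Hence $\tilde\E\Gamma\leq1$.

In both environments $n_{\rm l}$ is dominated by a binomial variable
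with parameters $T$ and $\delta$, and $\delta T\geq1$. So $\Gamma$ has
second moment $O(b^2T^2)$. The coupling and Cauchy--Schwarz give
$\E\Gamma\leq1+O(q^{-10}bT)$ in $E_\psi$. By Lemma \ref{lem:value} the
regret is at least
\[
 bT/(4q^6)\geq q^{-108}T^{3/5}.
\]
Since $q\leq2T^{2/d}$, any $d>216/\eps$ gives the result.
\end{proof}

\section{The Main Result For The Active Case}\label{sec:Main}

We now put the two bounds together and remove the need to know $k$, $D$
and $T$.

\begin{theorem}[the exponent is $3/5$]\label{thm:main}
1. For any finite $\A$ and $\Y$ and any reward function there is a
single agent such that, for all fixed $k$ and $D$, its worst regret on
$\Theta(k,D)$ is at most $T^{3/5+o(1)}$ as $T\to\infty$.
\\2. With the six actions and eight percepts of Proposition
\ref{prop:lower}, for every $D\geq2$,
\[
 \lim_{k\to\infty}\liminf_{T\to\infty}\frac{\log R_T(k,D)}{\log T}
 =\lim_{k\to\infty}\limsup_{T\to\infty}\frac{\log R_T(k,D)}{\log T}
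 =\frac35.
\]
\end{theorem}

\begin{proof}
1. By Proposition \ref{prop:upper} there are $T_1<T_2<\cdots$ such that
for $T\geq T_j$ some agent has regret at most $T^{3/5+1/j}$ on
$\Theta(j,j)$. Divide time into periods of lengths $2^m$. In period $m$
use the agent for horizon $2^m$ and the largest $j$ with $T_j\leq2^m$,
and act arbitrarily if there is no such $j$. Each period starts in an
environment $\t_h\in\Theta(k,D)$. For large $m$ its expected shortfall
relative to $g(\t)$ is therefore at most $2^{m(3/5+1/j)}+D$, and
$j\to\infty$. By Lemma \ref{lem:gain}, cutting the last period short
adds at most $D$. Summing over the periods gives the claim.

2. Combine part 1 with Proposition \ref{prop:lower} and the
monotonicity of $R_T(k,D)$ in $k$ and $D$.
\end{proof}

\section{Conclusions}\label{sec:Conc}

The active case was the motivation for the consistency theory of
\cite{SH10}. We have shown that one agent learns to act in all
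finite-state environments of bounded span, at a uniform rate whose
exponent does not depend on the number of hidden states. The best such
exponent is $3/5$, whereas it is $1/2$ when the state is visible.

The result concerns information and not computation. Our agent is not
efficient, and the $o(1)$ term tends to zero very slowly. The hard
environments depend on $T$, as is usual for minimax bounds, so faster
rates with constants that depend on the individual environment are not
excluded. We have also not determined the exponent for each particular
$k$, only its supremum over $k$.

\end{document}
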